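# Nearly Tight Space Bounds for the Dynamic Fermat-Weber Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a factor polylogarithmic in $1/\epsilon$, the number of bits needed to maintain a $(1+\epsilon)$-approximate Fermat-Weber point of a multiset of at most $n$ points of $\{0,\ldots,n\}^d$ under insertions and deletions ($d\ge2$ constant, $n\ge\epsilon^{-8}$). The answer is $\epsilon^{-1}\log n$ for deterministic data structures and $\epsilon^{-1/2}\log n$ for randomized ones with oblivious updates. Neither exponent depends on $d$. In contrast, a deterministic structure that approximates the sum of distances at every query point needs $\Omega(\epsilon^{-2d/(d+2)}\log n)$ bits. For $d\ge3$, minimizing this sum therefore takes polynomially less space than evaluating it.

## 1 Introduction

Consider a multiset $S$ of points in $\mathbb R^d$, where $d\ge2$ is fixed, and the function

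$$\mathrm w(q)=\sum_{p\in S}|q-p| . \tag{1}$$

An *$\epsilon$-center* of $S$ is a point $q$ with $\mathrm w(q)\le(1+\epsilon)\min\mathrm w$. Finding one is the approximate Fermat-Weber problem. In the constrained problem, both $q$ and the minimum are restricted to a convex region.

Bose, Maheshwari and Morin [4] solve these problems by building a data structure that approximates $\mathrm w$ and then searching with it. Their range tree structure supports insertions and deletions, and uses $O(n\log^{d-1}n)$ space for $n$ points and fixed $\epsilon$. The static problem has since been solved in nearly linear time in any dimension [7]. We ask how far the space of a dynamic structure can be reduced.

Most earlier small-space solutions also preserve $\mathrm w$ everywhere, by means of a coreset. Following Huang et al. [12], Afshani and Schwiegelshohn [1] showed that the optimal size of such a coreset is $\epsilon^{-d/(d+1)}$, up to logarithmic factors. Summaries obtained by uniform sampling are studied in [6]. Deletions are handled by the randomized coresets of Frahling and Sohler [9] and Braverman et al. [5], the latter in space $\epsilon^{-2}$ times logarithmic factors. We know of no earlier tight bound for maintaining an $\epsilon$-center.

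In our model, $S$ has at most $n$ points, all in $\{0,\ldots,n\}^d$. An update inserts a point or deletes a point that is present. *Space* is the number of bits kept between operations, and time is measured on a real RAM with the floor function. A randomized structure must answer correctly with probability $2/3$ when the updates and the query are fixed in advance. With $L=\log(1/\epsilon)$, we prove the following space bounds.

| Task | Lower bound | Upper bound |
|---|---|---|
| $\epsilon$-center, randomized | $\Omega(\epsilon^{-1/2}\log n)$ | $O(\epsilon^{-1/2}L^{d+5}\log n)$ |
| $\epsilon$-center, deterministic, $d=2$ | $\Omega(\epsilon^{-1}L^{-1/2}\log n)$ | $O(\epsilon^{-1}L^{7}\log n)$ |
| $\epsilon$-center, deterministic, $d\ge3$ | $\Omega(\epsilon^{-1}\log n)$ | $O(\epsilon^{-1}L^{d+5}\log n)$ |
| evaluating $\mathrm w$, deterministic | $\Omega(\epsilon^{-2d/(d+2)}\log n)$ | |

The upper bounds assume $n\ge1/\epsilon$, and they allow a convex region in $[0,n]^d$ to be given at query time. The lower bounds assume that $\epsilon$ is small and $n\ge\epsilon^{-8}$, and they use repeated points. They place no restriction on how the structure computes.

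For small $\epsilon$, the randomized structure has fewer counters than an optimal coreset has points. For $d\ge3$, the deterministic one is too small to evaluate $\mathrm w$ to within $1\pm\epsilon$. Both instead estimate the effect of a step from $x$ to $y$. The estimate may have a large error, provided that $\mathrm w$ is correspondingly curved along the segment $xy$. We hash the cells of a quadtree so that nearby cells collide only when they are displaced *across* this segment. A point that causes a significant error then lies off the line $xy$, and so it supplies the curvature that pays for the error.

Section 2 introduces the data structuring tools, and Section 3 uses them to estimate steps. Section 4 solves the Weber problem with these estimates. Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Data Structures

All constants may depend on $d$. We write $x[i]$ for coordinate $i$ of $x$, $e_i$ for the $i$th basis vector, and $W=|S|$. Until Section 5 we assume $n\ge1/\epsilon\ge2$.

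A *counter* for a function $f$ bounded by $n^{O(1)}$ stores $\sum_{p\in S}f(p)$, with each term rounded to a multiple of $n^{-c}$ for a sufficiently large constant $c$. It takes $O(\log n)$ bits, and a deletion exactly undoes an insertion.

We keep $W$, $\sum p$ and $\sum|p|^2$ exactly. They reveal whether all points of $S$ coincide, in which case a query is trivial. We may therefore assume that $S$ has two distinct points, so that $\mathrm w\ge1$ everywhere.

### 2.1 Sharing Counters Between Levels

A *level* is a power of two between $n^{-c_0}$ and $n^{c_0}$, for a large constant $c_0$. A device of Assouad [3] lets distant levels share a counter. Given a function $\phi$ on $\mathbb R^d$ and an integer $J\ge1$, put

$$\Phi_s(p)=\sum_{s'}\sqrt{s'}\,\phi(p/s'),$$

where $s'$ runs over the levels with $\log_2s'\equiv\log_2s\pmod J$. There are at most $J$ different functions $\Phi_s$. We call them the *folds* of $\phi$.

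**Lemma 1** *If $\phi$ is $H$-Lipschitz and $|\phi|\le H$, then for every level $s$ and all $p,x$,*

$$\Big|\phi(p/s)-\phi(x/s)-\frac{\Phi_s(p)-\Phi_s(x)}{\sqrt s}\Big|=O\big(H2^{-J/2}(1+|p-x|/s)\big).$$

*Proof.* A term with $s'<s$ contributes at most $2H\sqrt{s'/s}$. A term with $s'>s$ contributes at most $H|p-x|/\sqrt{ss'}$. Both series are geometric. □

Assouad's construction turns distances into squared distances, which are easy to sum. This gives a crude approximation of $\mathrm w$.

**Lemma 2** *There is a constant $C_0$ such that, from $O(1)$ counters and any $x\in[0,n]^d$, we can compute in $O(\log n)$ time a value $V$ with $\mathrm w(x)\le V\le C_0\mathrm w(x)$.*

*Proof.* Let $\phi(u)\in\mathbb R^{2d}$ list the distances of each $u[i]$ from $4\mathbb Z$ and from $4\mathbb Z+1$. On any interval of length at most 1, one of these two distance functions is linear. Hence $|\phi(u)-\phi(u')|\ge|u-u'|$ whenever $|u-u'|\le1$.

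Let $\Psi$ be the concatenation of the folds of $\phi$, for a large constant $J$. Summing over the levels gives $|\Psi(p)-\Psi(x)|=O(\sqrt{|p-x|})$. If $|p-x|\ge1/(2n)$, then Lemma 1 with $s/2<|p-x|\le s$ gives $|\Psi(p)-\Psi(x)|\ge\sqrt s/4$. The points closer to $x$ than this contribute at most $1/2\le\mathrm w(x)/2$ to $\mathrm w(x)$.

Thus $\sum_p|\Psi(p)-\Psi(x)|^2=\Theta(\mathrm w(x))$. This sum can be computed from $W$ and counters for $\Psi$ and $|\Psi|^2$. □

### 2.2 Hashing into Slabs

Let $b\ge2$ be a power of two and let $A=160d^2$. A *row* consists of one hash function $h_{i,\sigma}$ on $\mathbb Z^d$ for each axis $i$ and each $\sigma\in\{1,2,4,\ldots,b\}$. With $\tau=b/\sigma$, this function is

$$h_{i,\sigma}(k)=\big(k\bmod A,\ \ \lfloor\langle v,k\rangle\rfloor\bmod\tau,\ \ \lfloor\sigma\langle a,k\rangle\rfloor\bmod\sigma\big).$$

It takes $O(b)$ values, called *buckets*. In a *random row*, $v$ is uniform in $e_i+[-\frac1{2d},\frac1{2d}]^d$ and $a$ is independent and uniform in $[0,1]^d$. Their coordinates are then rounded to multiples of $1/(db^3)$.

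Rows of buckets come from the count-min sketch [8], and averaging over a fixed list of rows is a standard way to make such a sketch deterministic [17]. Our application also needs the geometric property (c) below.

**Lemma 3** *The following hold for a random row. They also hold for a row chosen uniformly from a suitable fixed list of $O(b\log b)$ rows. Let $h=h_{i,\sigma}$ and $k,z\in\mathbb Z^d$ with $z\ne0$.*

*(a) If $h(k)=h(k+z)$, then $|z|\ge A$.*

*(b) If $|z|\le b^2$, then $\Pr[h(k)=h(k+z)]=O\big(1/(\sigma|z|)+1/b\big)$.*

*(c) If $|z|\le\tau/4$ and $h(k)=h(k+z)$, then $z$ has distance at least $|z|/(10\sqrt d)$ from the line $\mathbb Re$, for every unit vector $e$ with $|e[i]|\ge1/\sqrt d$.*

*Proof.* Part (a) is immediate. For $|z|\le b^2$, rounding changes $\langle v,z\rangle$ and $\langle a,z\rangle$ by at most $1/b$. A collision therefore implies, for the unrounded vectors,

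$$\operatorname{dist}(\langle v,z\rangle,\tau\mathbb Z)<2\qquad\text{and}\qquad\operatorname{dist}(\langle a,z\rangle,\mathbb Z)<2/\sigma. \tag{2}$$

Fix all coordinates of $v$ except one at which $|z[j]|$ is largest. Then $\langle v,z\rangle$ is uniform on an interval of length $\Omega(|z|)$, so the first event has probability $O(1/|z|+1/\tau)$. Since $\langle a,z\rangle$ is uniform modulo 1, the second has probability at most $4/\sigma$. This proves (b) for a random row.

Condition (2) does not involve $k$, there are $b^{O(1)}$ triples $(i,\sigma,z)$, and the bound in (b) is at least $1/b$. By Chernoff's inequality and a union bound, a list of $O(b\log b)$ random rows satisfies (b), with twice the constant, with probability at least $1/2$.

For (c), we have $|\langle v,z\rangle|\le2|z|\le\tau/2$, so (2) gives $|\langle v,z\rangle|<2$. Write $z=\lambda e+z'$ with $z'\perp e$. Since $|\langle v,e\rangle|\ge1/(2\sqrt d)$, we get $|\lambda|\le2\sqrt d\,(2+2|z'|)$. Hence $|z|\le4\sqrt d+5\sqrt d\,|z'|$, and (c) follows from (a). □

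The list depends only on $b$ and $d$. It can be found once, by sampling and checking, in expected time $b^{O(1)}$.

## 3 A Hashed Quadtree Data Structure

### 3.1 Step Estimates

Fix $x,y\in[0,n]^d$, and let $m=(x+y)/2$ and $t=|x-y|$. By convexity, $2(\mathrm w(m)-\mathrm w(x))\le\mathrm w(y)-\mathrm w(x)$. We only ask for a number that is roughly between these two. Let $\epsilon/32\le\eta\le1/32$. We call $E$ an *$\eta$-estimate* for $(x,y)$ if

$$2(\mathrm w(m)-\mathrm w(x))-\eta(\mathrm w(x)+\mathrm w(y))\ \le\ E\ \le\ \mathrm w(y)-\mathrm w(x)+\eta(\mathrm w(x)+\mathrm w(y)). \tag{3}$$

If $t<\eta/n$, then $E=0$ will do, so assume $t\ge\eta/n$. Define

$$r(p)=|p-x|+|p-y|,\qquad B(p)=r(p)-2|p-m|,$$

$$F(p)=\tfrac12|p-y|+|p-m|-\tfrac32|p-x| .$$

Then (3) is equivalent to

$$\Big|E-\sum_{p\in S}F(p)\Big|\le\sum_{p\in S}\big(B(p)/2+\eta\,r(p)\big). \tag{4}$$

Note that $r(p)\ge t$, and that $r(p)\ge|p-c|$ for every $c$ on the segment $xy$. The next lemma measures the curvature supplied by a point off the line.

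**Lemma 4** *Let $p$ have distance $\rho>0$ from the line $xy$. If $|p-c|=O(\rho)$ for some $c$ on the segment $xy$, then $B(p)=\Omega(\min\{\rho,t^2/\rho\})$.*

*Proof.* Let $u(\lambda)=|p-x-\lambda(y-x)/t|$. Then $u''=\rho^2/u^3$ and

$$B(p)=\int_0^t\min\{\lambda,t-\lambda\}\,u''(\lambda)\,d\lambda .$$

Take a subinterval of length $\min\{\rho,t\}$ that contains the parameter of $c$. On it, $u''=\Omega(1/\rho)$, and the integral of $\min\{\lambda,t-\lambda\}$ is at least $\min\{\rho,t\}^2/4$. □

### 3.2 Splitting $F$ into Polynomial Pieces

Let $b$ be the least power of two above $C\eta^{-1/2}\log(1/\eta)$, and put

$$K=43\log_2b,\qquad\delta=\frac1{b\sqrt\eta}.$$

Then $(15/16)^K\le b^{-4}$ and $b^{-2}=\delta^2\eta$. By taking the constant $C$ large, we can make $K\delta$ smaller than any given positive constant. The implied constants in the error bounds below do not depend on $C$.

A *piece* with center $c$ and level $s$ is a function $f$ with three properties.

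1. Everywhere, $|f|=O(\min\{s,t\})$.
2. For $|p-c|\ge5s/8$, we have $|f(p)|=O(\delta\eta t)$.
3. For $|p-c|\le7s/8$, the value $f(p)/s$ is a polynomial in $(p-c)/s$ of degree at most $2K$, whose coefficients have absolute sum $2^{O(K)}$.

**Lemma 5** *Up to an error of $O(\delta\eta\,r(p))$, the function $F(p)$ is a sum of $O(K)$ pieces with centers in $\{x,m,y\}$ and levels in $(t/b^2,\,tb^2]$.*

*Proof.* Let $\gamma(u)=\gamma_0\max\{0,1-|u|^2\}^K$. By scaling, we can choose $\gamma_0$ so that

$$|u|=\int_0^\infty\big(\gamma_0-\gamma(u/\lambda)\big)\,d\lambda\qquad\text{for all }u.$$

Taking $|u|=1$ and integrating only over $\lambda\le\sqrt K$ shows that $\gamma_0\le2/\sqrt K\le1$. Since $|\nabla\gamma(u)|\le2\gamma_0K|u|e^{-(K-1)|u|^2}$, the function $\gamma$ is $O(1)$-Lipschitz. With $\mu_x=3/2$, $\mu_m=-1$ and $\mu_y=-1/2$, which sum to zero,

$$F(p)=\int_0^\infty\sum_{c\in\{x,m,y\}}\mu_c\,\gamma\big((p-c)/\lambda\big)\,d\lambda .$$

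The integrand is $O(1)$. It is also $O(Kt\,r(p)/\lambda^2)$, because $|\gamma(u)-\gamma(u')|\le K\big||u|^2-|u'|^2\big|$. The ranges $\lambda\le2t/b^2$ and $\lambda\ge tb^2$ therefore contribute $O(Kr(p)/b^2)=O(\delta\eta\,r(p))$.

Cover the remaining range by the intervals $[s,2s]$, for the levels $s\in(t/b^2,tb^2]$. The integral over $[s,2s]$ equals

$$s\sum_c\mu_c\,\psi\big((p-c)/s\big),\qquad\text{where }\ \psi(u)=\int_1^2\gamma(u/\lambda)\,d\lambda. \tag{5}$$

On the unit ball, $\psi$ is a polynomial of degree $2K$ with absolute coefficient sum $2^{O(K)}$. For $|u|\ge1/2$ we have $s\psi(u)\le s(15/16)^K\le t/b^2\le\delta\eta t$.

If $s<8t$, each of the three terms of (5) is a piece. If $s\ge8t$, their sum is a single piece with center $x$. In this case Property 1 holds because $\psi$ is $O(1)$-Lipschitz and $\sum\mu_c=0$. Properties 2 and 3 hold because $m$ and $y$ are within $s/8$ of $x$. □

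### 3.3 Summing the Pieces

At level $s$, put $\ell=s/(8d)$. The *cell* $k\in\mathbb Z^d$ is the cube $\ell(k+[-1,1]^d)$, which has diameter at most $s/4$. A point $p$ belongs to cell $k$ with weight $\Lambda(p/\ell-k)$, where $\Lambda(u)=\prod_j\max\{0,1-|u[j]|\}$. These weights sum to 1 over all $k$.

As in the multipole method [11], we describe a cell by the moments of its points. However, we store only the total of each moment over a bucket. For each hash function $h$ of a row, each bucket $\kappa$ and each monomial $u^\beta$ of degree at most $2K$, define

$$\phi_{h,\kappa,\beta}(u)=\sum_{k:\,h(k)=\kappa}\Lambda(8du-k)\,(8du-k)^\beta .$$

This function is bounded by 1 and is $O(K)$-Lipschitz. The data structure for a row consists of counters for the folds of all these functions, with $J$ a large constant multiple of $K$.

There are $O(K)$ hash functions, $O(b)$ buckets, $O(K^d)$ monomials and $O(K)$ folds, which makes $O(bK^{d+2})$ counters. A point lies in $O(1)$ cells of each level, so an update takes $O(K^{d+1}\log n)$ time.

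**Lemma 6** *From the counters of one row we can compute, in $K^{O(1)}\log n$ time, a number $E$ with the following properties. For a random row, $E$ is an $\eta$-estimate for $(x,y)$ with probability at least $3/4$. The average of $E$ over the list of Lemma 3 is always an $\eta$-estimate.*

*Proof.* Let $e=(y-x)/t$ and choose $i$ with $|e[i]|\ge1/\sqrt d$. Consider a piece $f$ with center $c$ and level $s$. Let $\sigma$ be the least power of two that is at least $\max\{1,s/t\}/\delta$, or let $\sigma=b$ if that is smaller. We use $h=h_{i,\sigma}$, and we put $\tau=b/\sigma$ as before.

Let $I$ be the set of $O(1)$ cells that meet the ball of radius $5s/8$ about $c$. By Property 3, on each cell $k\in I$ we can write $f(\ell(k+u))=s\sum_\beta f_{k,\beta}u^\beta$ with $\sum_\beta|f_{k,\beta}|=2^{O(K)}$. Define

$$g(p)=s\sum_{k\in I}\sum_\beta f_{k,\beta}\,\phi_{h,h(k),\beta}(p/s)
=\sum_{k\in I}\ \sum_{z:\,h(k+z)=h(k)}\Lambda(p/\ell-k-z)\,f(p-\ell z). \tag{6}$$

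We claim that, for every $p$,

$$\mathbf E\,|g(p)-f(p)|=O\big(\delta\,(B(p)+\eta\,r(p))\big), \tag{7}$$

where the row is random or is chosen uniformly from the list.

By Property 2, the terms of (6) with $z=0$ sum to $f(p)\pm O(\delta\eta t)$. Only $O(1)$ other pairs $(k,z)$ have $\Lambda(p/\ell-k-z)\ne0$. Each contributes $O(\min\{s,t\})$ if the two cells collide, and nothing otherwise.

Fix such a pair for which a collision is possible. Then $|z|\ge A$, and $p-\ell z$ lies in cell $k$. Consequently

$$|p-c-\ell z|\le s\le\frac{\ell|z|}{20\sqrt d}. \tag{8}$$

In particular, $r(p)\ge|p-c|=\Theta(s|z|)$. We bound the expected contribution of the pair in three cases.

*Case 1: $|z|>b^2$.* The contribution is $O(s)=O(r(p)/b^2)=O(\delta\eta\,r(p))$.

*Case 2: $\tau/4<|z|\le b^2$.* By Lemma 3(b), the expected contribution is $O(\min\{s,t\}/b)$. By the choice of $\sigma$,

$$r(p)=\Omega(sb/\sigma)=\Omega(b\delta\min\{s,t\}).$$

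The expected contribution is therefore $O(r(p)/(b^2\delta))=O(\delta\eta\,r(p))$.

*Case 3: $|z|\le\tau/4$.* Here $\sigma<b$, so $\sigma\ge\max\{1,s/t\}/\delta$. By Lemma 3(b), the expected contribution is

$$O\Big(\frac{\min\{s,t\}}{\sigma|z|}\Big)=O\Big(\delta\,\frac{\min\{s,t^2/s\}}{|z|}\Big).$$

By Lemma 3(c) and (8), the distance from $p$ to the line $xy$ is $\Theta(s|z|)$. Lemma 4 gives $B(p)=\Omega(\min\{s,t^2/s\}/|z|)$, so the expected contribution is $O(\delta B(p))$.

This proves (7). To express $g$ through the stored counters, replace each $\phi(p/s)$ in (6) by

$$\phi(x/s)+\big(\Phi_s(p)-\Phi_s(x)\big)/\sqrt s .$$

By Lemma 1, this changes $g(p)$ by at most $2^{O(K)}2^{-J/2}(s+r(p))$. Since $s\le b^2r(p)$, the change is at most $\delta\eta\,r(p)$ when $J/K$ is a large enough constant. The same bound covers the rounding in the counters, because $2^K$, $s$ and $1/t$ are all at most $n^{O(1)}$. The sum of the modified $g$ over $S$ is a linear combination of $W$ and $O(K^d)$ counters.

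Let $E$ be the total of these sums over all pieces. By Lemma 5 and (7),

$$\mathbf E\,\Big|E-\sum_{p\in S}F(p)\Big|=O(K\delta)\sum_{p\in S}\big(B(p)+\eta\,r(p)\big).$$

For large $C$, this is at most a quarter of the right side of (4). Markov's inequality gives the first assertion, and the triangle inequality gives the second. □

## 4 The Weber Problem

Let $P\subseteq[0,n]^d$ be a nonempty closed convex region, given by a procedure that projects a point to its nearest point in $P$. The unconstrained problem is the case $P=[0,n]^d$. Let $p^*$ minimize $\mathrm w$ over $P$, and put $\mathrm w^*=\mathrm w(p^*)$. The following procedure is applied to a point $x\in P$.

Improve$(x,\eta)$

1. Compute the value $V$ of Lemma 2.
2. Choose $O(\eta^{-d})$ points so that every point within $2V/W$ of $x$ is within $\eta V/(C_0W)$ of a chosen point.
3. For the projection $y$ of each chosen point onto $P$, compute an $\eta$-estimate for $(x,y)$.
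4. Return $m=(x+y)/2$ for the $y$ with the smallest estimate.

By the triangle inequality, $W|x-p^*|\le\mathrm w(x)+\mathrm w^*\le2V$. Projection onto $P$ does not increase the distance to $p^*$. Hence some candidate $y'$ has $\mathrm w(y')\le\mathrm w^*+\eta\,\mathrm w(x)$. By (3), its estimate is at most $\mathrm w^*-\mathrm w(x)+4\eta\,\mathrm w(x)$.

For the selected $y$, the identity $y-p=2(m-p)-(x-p)$ gives $\mathrm w(y)\le2\mathrm w(m)+\mathrm w(x)$. By (3), its estimate is at least $(2-2\eta)\mathrm w(m)-(2+2\eta)\mathrm w(x)$. Comparing the two estimates,

$$(2-2\eta)\,\mathrm w(m)\le\mathrm w^*+(1+6\eta)\,\mathrm w(x). \tag{9}$$

Since $\eta\le1/32$, each call multiplies the quantity $\max\{0,\ \mathrm w(x)-\mathrm w^*/(1-8\eta)\}$ by at most $2/3$.

A query starts at any point of $P$, where $\mathrm w=O(n^2)\mathrm w^*$, and runs in two phases. The first makes $O(\log n)$ calls with $\eta=1/32$ and reaches $\mathrm w(x)\le2\mathrm w^*$. It uses a fixed list of rows, with $O(1)$ counters in all. The second makes $O(L)$ calls with $\eta=\epsilon/32$ and reaches $\mathrm w(x)\le(1+\epsilon)\mathrm w^*$.

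In the second phase, $b=O(\epsilon^{-1/2}L)$ and $K=O(L)$, so a row has $O(\epsilon^{-1/2}L^{d+3})$ counters. The deterministic structure keeps the whole list of $O(\epsilon^{-1/2}L^2)$ rows.

The randomized structure keeps a separate group of $O(L)$ independent random rows for each call, and it takes the median over the group as its estimate. The pairs examined in a call do not depend on that call's group. By Lemma 6, Chernoff's inequality and a union bound, all $O(\epsilon^{-d}L)$ estimates are valid with probability at least $2/3$. This structure has $O(L^2)$ rows.

The hash functions take $O(L^2)$ bits per row, which is less than the counters. We have proved the following.

**Theorem 7** *Let $n\ge1/\epsilon\ge2$ and $L=\log(1/\epsilon)$. A multiset of at most $n$ points of $\{0,\ldots,n\}^d$ can be maintained under insertions and deletions*

*(a) deterministically, in $O(\epsilon^{-1}L^{d+5}\log n)$ bits, with update time $O(\epsilon^{-1/2}L^{d+3}\log n)$, or*

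*(b) with randomization, in $O(\epsilon^{-1/2}L^{d+5}\log n)$ bits, with update time $O(L^{d+3}\log n)$.*

*Given a nonempty closed convex $P\subseteq[0,n]^d$, the structure returns $q\in P$ with $\mathrm w(q)\le(1+\epsilon)\min_P\mathrm w$, using $\epsilon^{-O(1)}\log^2n$ operations and projections onto $P$. In (b), this holds with probability at least $2/3$ for updates and a region fixed in advance.*

## 5 Lower Bounds

In this section $\epsilon$ is smaller than a suitable constant and $n\ge\epsilon^{-8}$. All our instances are unconstrained and use at most $n$ updates.

### 5.1 Randomized Structures

In the *augmented indexing* problem, Alice holds a string of $N$ bits. Bob holds a position and all the bits after it, and he must output the bit at that position. A one-way protocol with success probability $2/3$ needs $\Omega(N)$ bits, even with shared randomness [16].

Arrange Alice's string in $\lfloor\frac14\log_2n\rfloor$ consecutive layers of $k$ bits, and let $a_{j,i}$ be bit $i$ of layer $j$. She inserts $4^j$ copies of the point $(2i+a_{j,i})e_1$, for all $j,i\ge1$, and sends the memory to Bob.

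To find $a_{j,i}$, Bob deletes all layers after layer $j$. Each block $\{2i',2i'+1\}$ now holds $4+\cdots+4^j$ points. He inserts $O(k4^j)$ points at $0$ or at $(2k+2)e_1$, so that equally many points lie on either side of block $i$.

Let $c=(2i+a_{j,i})e_1$. Pair the points on the left with those on the right. The sum of the distances to each pair is minimized at $c$. In block $i$, at least $4^j$ points lie at $c$, and fewer than $4^j/3$ lie elsewhere. Hence

$$\mathrm w(q)\ge\mathrm w(c)+\tfrac23\,4^j|q-c|,\qquad \mathrm w(c)=O(k^24^j).$$

Every $\epsilon$-center is thus within $O(\epsilon k^2)$ of $c$. If $k$ is a small constant times $\epsilon^{-1/2}$, this distance is less than $1/2$, and Bob learns his bit.

**Theorem 8** *For small $\epsilon$ and $n\ge\epsilon^{-8}$, a randomized structure that maintains an $\epsilon$-center needs $\Omega(\epsilon^{-1/2}\log n)$ bits.*

### 5.2 Deterministic Structures

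We first find two multisets that a small structure confuses, although one has a heavy point that the other lacks. Ganguly's lower bound for frequency estimation [10] rests on the same phenomenon. His argument, and the reductions to linear sketches in [2,15], use very long update sequences. See [13,18] for this issue and recent work on it. We give a direct proof with short sequences.

**Lemma 9** *Let $n$ be large and let $Q$ be a set of $N\le n^{1/4}$ grid points. Suppose a deterministic structure uses at most $(N/50)\log_2n$ bits. Then there are $\nu\in\mathbb Z^Q$ and $c\in Q$ with*

$$\nu[c]\ge\max\{\|\nu\|_2/5,\ 4\sqrt d\}$$

*and two sequences of $O(n^{4/5})$ updates that leave the same memory contents. They produce the multisets $S_+$ and $S_-$ whose multiplicities are the positive and negative parts of $\nu$.*

*Proof.* Let $M=\lfloor n^{1/10}\rfloor$ and $T=16NM^2$. There are at most $M^{N/4}$ memory states. We perform $T$ rounds, each of which inserts a multiset with multiplicity vector in $\{0,\ldots,M-1\}^Q$, in a fixed order. Starting from the state chosen in the previous round, we choose the state that the most vectors lead to. Let $X_j$ be the set of these vectors in round $j$, so that $|X_j|\ge M^{3N/4}$.

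Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of the covariance matrix of a uniform element of $X_j$. Their sum is at most $NM^2$. Add to this element an independent uniform point of the unit cube. The result has differential entropy $\log|X_j|$. Since a Gaussian maximizes entropy for a given covariance,

$$\tfrac34N\log M\le\log|X_j|\le\tfrac12\sum_i\log\big(2\pi e(\lambda_i+1/12)\big).$$

If fewer than $N/2$ eigenvalues were at least 1, concavity would bound the right side by $\frac12N\log M+O(N)$. This is impossible for large $M$. So the orthogonal projection $\Pi_j$ onto the eigenvectors with $\lambda_i\ge1$ has trace at least $N/2$.

For any vector $\theta$, the range of $\langle\theta,\cdot\rangle$ on $X_j$ has length at least its standard deviation, which is at least $\|\Pi_j\theta\|_2$. Comparing support functions shows that the convex hull of $X_j-X_j$ contains $\Pi_ju$ for every unit vector $u$.

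Choose $c$ with $\sum_j(\Pi_j)_{cc}\ge T/2$, and let $u$ be the indicator vector of $c$. Take independent random vectors $Z_j\in X_j-X_j$ with means $\Pi_ju$. Then

$$\mathbf E\,\Big\|\sum_j(Z_j-\Pi_ju)\Big\|_2^2\le TNM^2=(T/4)^2.$$

Some outcome $\nu=\sum_jZ_j$ therefore has $\nu[c]\ge T/4$ and $\|\nu\|_2\le5T/4$.

Write $Z_j=x_j-y_j$ with $x_j,y_j\in X_j$. Inserting $x_1,\ldots,x_T$ and inserting $y_1,\ldots,y_T$ lead to the same state. In both runs, now delete the common part of the two multisets. The states remain equal, and the multisets become $S_+$ and $S_-$. Each run has $O(TNM)=O(n^{4/5})$ updates. □

We apply the lemma with $Q=\{k+1,\ldots,2k\}^d$ and $N=k^d$, and we write $\alpha=\nu[c]$. Note that $\|\nu\|_1\le5\alpha\sqrt N$. We will add the same points to both multisets, so that $c$ becomes a sharp minimum for one and is not near-optimal for the other.

Let $g_\pm$ be the gradient at $c$ of the sum of distances to the points of $S_\pm$ other than $c$. Choose a unit vector $e$ with $\langle g_--g_+,e\rangle\ge0$, and an integer vector $u$ within $\sqrt d$ of $\alpha e/2-g_+$. For each $i$, insert $|u[i]|$ copies of $c-k\operatorname{sign}(u[i])e_i$ into both multisets. These $O(\|\nu\|_1)$ insertions add $u$ to both gradients, and

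$$|g_++u|\le3\alpha/4,\qquad G:=|g_-+u|\ge\alpha/4. \tag{10}$$

Let $\mathrm w_\pm$ be the functions (1) of the enlarged multisets. Let $V=\max\{\mathrm w_+(c),\mathrm w_-(c)\}$, and let $H$ be the sum of $1/|p-c|$ over the enlarged $S_-$, which has no point at $c$.

Put $D=1$ if $d\ge3$ and $D=\log k$ if $d=2$. Then $\sum_{p\in Q\setminus\{c\}}|p-c|^{-2}=O(DN/k^2)$. By the Cauchy-Schwarz inequality,

$$V=O(k\alpha\sqrt N),\qquad H=O(\alpha\sqrt{DN}/k). \tag{11}$$

The structure returns the same point $q$ for both multisets. The first has $\alpha$ points at $c$, so convexity and (10) give $\mathrm w_+(q)\ge\mathrm w_+(c)+\alpha|q-c|/4$. As $q$ is an $\epsilon$-center,

$$|q-c|\le4\epsilon V/\alpha .$$

For the second multiset we use the inequality $|a+v|\le|a|+\langle a,v\rangle/|a|+|v|^2/(2|a|)$. It shows that a move of length $G/H$ from $c$, against the gradient, lowers $\mathrm w_-$ by at least $G^2/(2H)$. On the other hand, convexity gives $\mathrm w_-(q)\ge\mathrm w_-(c)-G|q-c|$. Since $\mathrm w_-(q)\le\min\mathrm w_-+\epsilon V$,

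$$\frac{G^2}{2H}\le\epsilon V+\frac{4\epsilon VG}{\alpha}\le\frac{8\epsilon VG}{\alpha}.$$

With (10) and (11), this yields $\alpha^2\le64\epsilon VH=O(\epsilon\alpha^2N\sqrt D)$. That is a contradiction when $N\sqrt D$ is a small constant times $1/\epsilon$. For such $N$, the structure must use more than $(N/50)\log_2n$ bits.

**Theorem 10** *For small $\epsilon$ and $n\ge\epsilon^{-8}$, a deterministic structure that maintains an $\epsilon$-center needs $\Omega(\epsilon^{-1}\log n)$ bits if $d\ge3$, and $\Omega\big(\epsilon^{-1}\log n/\sqrt{\log(1/\epsilon)}\big)$ bits if $d=2$.*

### 5.3 Structures That Evaluate the Sum

Suppose now that a deterministic structure returns $(1\pm\epsilon)\mathrm w(q)$ for any $q\in\mathbb R^d$, as those of [4] do. Apply Lemma 9 to the same $Q$, and add no further points. The two multisets receive the same answers, so

$$|\mathrm w_+(q)-\mathrm w_-(q)|\le\epsilon\big(\mathrm w_+(q)+\mathrm w_-(q)\big)\le\epsilon\|\nu\|_1\big(k\sqrt d+|q-c|\big). \tag{12}$$

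We recover $\alpha=\nu[c]$ from this difference. Take a smooth function $\chi$ whose integer translates sum to 1 and whose support is compact and avoids the origin. Its inverse Fourier transform $\varphi$ equals 1 at the origin and 0 on the rest of $\mathbb Z^d$.

Away from the origin, the Fourier transform of $|\cdot|$ is a nonzero multiple of $|\xi|^{-d-1}$. Dividing $\chi$ by it and inverting gives a Schwartz function $\rho$, depending only on $d$, with $\rho*|\cdot|=\varphi$. By (12),

$$\alpha=\sum_{p\in Q}\nu[p]\,\varphi(c-p)=\int\rho(c-q)\big(\mathrm w_+(q)-\mathrm w_-(q)\big)\,dq=O(\epsilon k\alpha\sqrt N).$$

This fails when $N=k^d$ is a small constant times $\epsilon^{-2d/(d+2)}$. The same exponent arises from Kashin's bounds on the widths of smoothness classes [14].

**Theorem 11** *For small $\epsilon$ and $n\ge\epsilon^{-8}$, a deterministic dynamic structure that approximates $\mathrm w(q)$ to within a factor $1\pm\epsilon$ for every $q\in\mathbb R^d$ needs $\Omega(\epsilon^{-2d/(d+2)}\log n)$ bits.*

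For $d\ge3$ the exponent exceeds 1. In these dimensions, the bound of Theorem 7(a) cannot be reached by improving a structure that evaluates $\mathrm w$ to within $1\pm\epsilon$.

## 6 Conclusions

For multisets on a grid in any fixed dimension $d\ge2$, and $n\ge\epsilon^{-8}$, the space needed to maintain an approximate Fermat-Weber point is now known up to a power of $\log(1/\epsilon)$. The dependence on $n$ is exact, and randomization improves the exponent of $1/\epsilon$ from $1$ to $1/2$.

The remaining logarithmic factors are open. Our constants grow at least exponentially with $d$, and we do not know whether the same exponents can be attained with polynomial dependence on $d$. Finally, Lemma 9 cancels repeated copies of a point against one another. It would be interesting to know whether deterministic structures can be smaller when the points of $S$ are distinct at all times.

## References

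[1] P. Afshani and C. Schwiegelshohn. Optimal coresets for low-dimensional geometric median. In *ICML*, 2024.

[2] Y. Ai, W. Hu, Y. Li, and D. P. Woodruff. New characterizations in turnstile streams with applications. In *CCC*, 2016.

[3] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 111, 1983.

[4] P. Bose, A. Maheshwari, and P. Morin. Fast approximations for sums of distances, clustering and the Fermat-Weber problem. *Computational Geometry*, 24, 2003.

[5] V. Braverman, G. Frahling, H. Lang, C. Sohler, and L. F. Yang. Clustering high dimensional dynamic data streams. In *ICML*, 2017.

[6] A. Carmel, R. Krauthgamer, and N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.

[7] M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki, and A. Sidford. Geometric median in nearly linear time. In *STOC*, 2016.

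[8] G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, 55, 2005.

[9] G. Frahling and C. Sohler. Coresets in dynamic geometric data streams. In *STOC*, 2005.

[10] S. Ganguly. Lower bounds on frequency estimation of data streams. In *CSR*, 2008.

[11] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73, 1987.

[12] L. Huang, R. Huang, Z. Huang, and X. Wu. On coresets for clustering in small dimensional Euclidean spaces. In *ICML*, 2023.

[13] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020.

[14] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11, 1977.

[15] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

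[16] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57, 1998.

[17] J. Nelson, H. L. Nguyen, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications*, 441, 2014.

[18] A. Padaki, K. Singal, and E. Waingarten. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089, 2026.
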